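# From Periodic to Random Communication in Local Fixed-Point Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a local fixed-point method, the nodes iterate their own contractive operators and average their variables from time to time, which brings them to a neighborhood of the solution. Averaging every $H$ iterations and averaging with probability $p=1/H$ are usually treated as interchangeable. We ask which communication times give the smallest neighborhood. Let $\xi$ be the contraction factor and $\kappa=1/(1-\xi^2)$. Periodic averaging has a worst-case radius of order $\kappa$, already for $H=2$, whereas coin flips achieve $\sqrt{\kappa(1-p)/p}$. Up to an additive constant, no rule with the same communication rate does better, even an adaptive one. Every other stationary ergodic schedule is asymptotically worse. Finally, the best deterministic schedule has a radius between the orders $\kappa^{0.51}$ and $\kappa^{3/4}\sqrt{\log\kappa}$: irregular times help, but they cannot replace randomness.

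## 1 Introduction

In federated learning, a model is trained on data that stay on many devices, and exchanging messages usually costs more than computing. The devices therefore perform several iterations on their own between two averaging steps (McMahan et al., 2017). Malinovsky et al. (2020) extended this strategy from gradient descent to general fixed-point iterations. Their Algorithm 1 communicates at prescribed times, typically every $H$ iterations. Their Algorithm 2 communicates after each iteration with probability $p$. Both reach a neighborhood of the solution, and $p$ is presented as the counterpart of $1/H$. Fixed and random loops are also treated side by side, for small stepsizes, in the theory of local SGD (Gorbunov et al., 2021).

The neighborhood has since been studied mostly for periodic gradient steps. Charles & Konečný (2021) treat quadratic functions, Mangold et al. (2025) expand the bias in the stepsize, and Wang (2026) finds its exact worst-case value on quadratics. The bias can also be removed by storing control variates at the nodes, as in ProxSkip (Mishchenko et al., 2022; Zhang et al., 2024). Here we leave the method unchanged and ask *when* it should communicate. To our knowledge, the best schedule has not been identified before. Its advantage over periodic averaging comes from avoiding resonance, which is also the reason for randomizing durations in Hamiltonian Monte Carlo (Bou-Rabee & Sanz-Serna, 2017).

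### 1.1 Contributions

Let $\mathcal T_1,\dots,\mathcal T_M$ be $\xi$-contractive operators on $\mathbb R^d$, with $\xi\in(0,1)$, and let $x^\star$ be the fixed point of their average. We set
$$\kappa=\frac1{1-\xi^2},\qquad \sigma^2=\frac1M\sum_{i=1}^M\|\mathcal T_i(x^\star)-x^\star\|^2 .$$
A *schedule* is a possibly random sequence $(\theta_k)_{k\ge1}$ in $\{0,1\}$. Starting from $x_i^0=\hat x^0$, the nodes compute
$$h_i^k=\mathcal T_i(x_i^{k-1}),\qquad \hat x^k=\frac1M\sum_{i=1}^M h_i^k,\qquad x_i^k=\theta_k\hat x^k+(1-\theta_k)h_i^k .$$
Deterministic schedules give Algorithm 1, and independent Bernoulli($p$) variables give Algorithm 2. Any relaxation is absorbed in the $\mathcal T_i$. The law of a schedule may depend on $\xi$. It may depend on the operators or the iterates only if we call the schedule *adaptive*.

The *radius* $B$ of a schedule is the smallest constant such that, for all $M$, $d$, $(\mathcal T_i)$, $\hat x^0$ and $k$,
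$$\big(\mathbb E\|\hat x^k-x^\star\|^2\big)^{1/2}\le \xi^k\|\hat x^0-x^\star\|+B\sigma. \tag{1}$$
For a fixed communication rate $p\in(0,1)$ and $\kappa\to\infty$, we prove the following.

| Schedule | Radius | Theorems |
|---|---|---|
| Every $H\ge2$ iterations | $\Theta(\kappa)$ | 2.1 |
| Best deterministic schedule | $\Omega(\kappa^{0.51})$ and $O(\kappa^{3/4}\sqrt{\log\kappa})$ | 2.4, 2.5 |
| Independent coin flips | at most $\sqrt{\kappa(1-p)/p}$ | 3.1 |
| Any schedule, even adaptive | at least $\sqrt{\kappa(1-p)/p}-O(1)$ | 3.3 |

Moreover, coin flips are the only stationary ergodic schedule with the optimal leading constant (Theorem 3.4). All lower bounds use two nodes.

### 1.2 Mathematical Background

We translate so that $x^\star=0$, and endow $(\mathbb R^d)^M$ with the norm given by $\|x\|^2=\frac1M\sum_i\|x_i\|^2$. Let $E$ be the consensus subspace, $P$ the orthogonal projector onto $E$, and $T(x)=(\mathcal T_i(x_i))_i$. Then $T$ is $\xi$-contractive, and $r=T(0)$ satisfies $r\perp E$ and $\|r\|=\sigma$. The method reads
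$$x^0\in E,\qquad h^k=T(x^{k-1}),\qquad d^k=\theta_k(h^k-Ph^k),\qquad x^k=h^k-d^k, \tag{2}$$
with $\hat x^k$ identified with $Px^k$.

Conversely, take any $\xi$-contraction $T$ of a Euclidean space and any subspace $E\perp T(0)$. Put $J=2P-\mathrm{Id}$, $\mathcal T_1=T$ and $\mathcal T_2=JTJ$. Then $x^\star=0$, $\sigma=\|T(0)\|$, and the two nodes hold $x^k$ and $Jx^k$. So, for lower bounds, it suffices to construct instances of (2).

Expanding $\|h^k-r\|^2\le\xi^2\|x^{k-1}\|^2$, with $d^k\perp x^k$, gives
$$\|x^k\|^2+\|d^k-r\|^2\le\xi^2\|x^{k-1}\|^2+2\langle r,x^k\rangle. \tag{3}$$
Also $\|x^k\|\le\xi\|x^{k-1}\|+\sigma$, so every schedule has $B\le1/(1-\xi)\le2\kappa$. We write $c_p,C_p$ for positive constants depending only on $p$.

## 2 The Fixed-Point Method with Prescribed Communication Times

In (3), the error is fed by the disagreement $\langle r,x^k\rangle$ between the nodes, and drained by the part $d^k$ that averaging discards. The worst operators make the nodes disagree during an epoch and agree again at its end.

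### 2.1 Uniform communication times

If communication occurs every $H$ iterations, $\hat x^{nH}$ converges to the fixed point $x^\dagger$ of $\frac1M\sum_i\mathcal T_i^H$. Theorem 2.14 of Malinovsky et al. (2020) implies $\|x^\dagger-x^\star\|\le\frac{\xi}{1-\xi}\sigma$. Half of this value is reached as soon as $H=2$.

**Theorem 2.1 (Resonance).**

(i) *For every $H\ge2$, there are two affine $\xi$-contractions of $\mathbb R^3$ with $\sigma>0$ and*
$$\|x^\dagger-x^\star\|\ge\frac{\xi}{2(1-\xi)}\,\sigma .$$

(ii) *Let $\chi\in[\frac34,1)$, $\kappa_0=1/(1-\chi)$, $\lambda\in(0,1]$ and $\lambda H\ge8\pi$. There are two affine $\frac1\chi$-cocoercive operators $\mathcal S_i$ on $\mathbb R^3$, with heterogeneity $\sigma_0>0$ defined like $\sigma$, such that $\mathcal T_i=(1-\lambda)\mathrm{Id}+\lambda\mathcal S_i$ gives*
$$\|x^\dagger-x^\star\|\ge\tfrac1{80}\min\{\kappa_0,\ \lambda H\sqrt{\kappa_0}\}\,\sigma_0 .$$

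The operators in (ii) are $\chi$-contractive and firmly nonexpansive. Proofs not given in the text are in the supplementary material.

**Remark 2.2 (Local gradient descent).** Gradient steps do not resonate. Let $\mathcal T_i=\mathrm{Id}-\gamma\nabla f_i$, with $f_i$ $L$-smooth and $\mu$-strongly convex, $\gamma\le1/L$ and $\xi=1-\gamma\mu$. The local iterates $v_j=\mathcal T_i^j(x^\dagger)$ satisfy the standard inequality
$$\|v_{j+1}\|^2\le\xi\|v_j\|^2-2\gamma\big(f_i(v_{j+1})-f_i(0)\big).$$
Put $m=\sum_{j<H}\xi^j$. Since $f_i(v_j)$ is nonincreasing, strong convexity yields $(2-\xi^H)\|v_H\|^2\le\xi^H\|x^\dagger\|^2+2m\langle r_i,v_H\rangle$. Averaging over $i$ and using Young's inequality gives $2(1-\xi^H)\|x^\dagger\|^2\le m^2\sigma^2$. Hence $\|x^\dagger-x^\star\|\le\sqrt{H\kappa}\,\sigma$.

### 2.2 Nonuniform communication times

Algorithm 1 allows arbitrary times. We require the communication budget to hold on all long intervals.

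**Assumption 2.3.** Every interval of $m\ge\kappa^{2/3}$ iterations contains at most $pm$ communications.

**Theorem 2.4 (Quadratic schedule).** *Let $p\in(0,1)$ and let $q\in[\kappa,2\kappa]$ be prime. Communicate at iteration $k$ if and only if*
$$\operatorname{dist}(k^2,q\mathbb Z)<\lfloor pq/8\rfloor .$$
*For $\kappa\ge C_p$, this schedule satisfies Assumption 2.3, and $B\le C_p\,\kappa^{3/4}\sqrt{\log\kappa}$.*

One might expect a better pseudorandom sequence to reach the order $\sqrt\kappa$. None does.

**Theorem 2.5 (No deterministic schedule is optimal).** *Let $p\in(0,1)$ and $\kappa\ge C_p$. Every deterministic schedule satisfying Assumption 2.3 has $B\ge c_p\,\kappa^{0.51}$.*

**Remark 2.6 (Comments on Theorem 2.5).** The operators are chosen after the schedule, but they do not change with time, and this is the difficulty. The large error occurs at some iteration $k\le\kappa$. So the theorem concerns the guarantee (1), which must hold at all times, and makes no claim about $k\to\infty$. The exponent $0.51$ is not optimized.

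## 3 The Fixed-Point Method with Random Communication Times

Operators cannot anticipate a coin flip. This gives a one-step estimate in the spirit of the analysis of ProxSkip.

**Theorem 3.1 (Neighborhood of Algorithm 2).** *For every $p\in(0,1)$ and $k\ge0$,*
$$\mathbb E\,\frac1M\sum_{i=1}^M\|x_i^k-x^\star\|^2\le\xi^{2k}\|\hat x^0-x^\star\|^2+\frac{1-p}{p}\,\kappa\sigma^2 .$$
*In particular, $B\le\sqrt{\kappa(1-p)/p}$.*

*Proof.* Let $w=h^k-r$, so that $\|w\|\le\xi\|x^{k-1}\|$. Using $\|a+b\|^2\le\frac{\|a\|^2}{1-p}+\frac{\|b\|^2}{p}$,
$$\mathbb E\big[\|x^k\|^2\mid x^{k-1}\big]=\|Pw\|^2+(1-p)\|w-Pw+r\|^2\le\xi^2\|x^{k-1}\|^2+\tfrac{1-p}p\sigma^2 .$$
It remains to iterate. $\square$

For instance, let $\xi=0.9999$. Averaging at every second iteration can leave an error of about $5000\,\sigma$, while a fair coin has $B\le71$.

**Remark 3.2 (Relaxation).** In the setting of Theorem 2.1(ii), the neighborhood of Algorithm 2 has size at most $\sqrt{\lambda\kappa_0/p}\,\sigma_0$, for every $\lambda\in(0,1]$. Theorem 3.2 of Malinovsky et al. (2020) requires $\lambda<p/15$, and remains the better bound for $\lambda\ll p$.

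Tuning $\lambda$ does not close the gap between the two methods. Consider a target neighborhood $\rho\kappa_0\sigma_0$, with $\kappa_0^{-1/2}\le\rho<1/80$. With uniform times, Theorem 2.1(ii) forces $\lambda H=O(\rho\sqrt{\kappa_0})$. Halving the initial error then takes $\Omega(\sqrt{\kappa_0}/\rho)$ communications when $\mathcal S_i=\chi\,\mathrm{Id}$. Algorithm 2 with $\lambda=1$ and $p=1/(\rho^2\kappa_0)$ meets the target, and halves the first term of (1) in $O(1/\rho^2)$ expected communications.

We now show that no better rule exists for general contractions.

**Theorem 3.3 (Optimality).** *Let $p\in(0,1)$ and $\kappa\ge4/p$. Every schedule, possibly adaptive, with $\liminf_K\frac1K\sum_{k\le K}\mathbb E\theta_k\le p$ has*
$$B\ge\sqrt{\kappa(1-p)/p}-C_p .$$
*A single instance in $\mathbb R^2$ serves for all these schedules.*

*Proof.* Let $\eta=1/(p\kappa)\le\frac14$, let $E$ be the first axis, and set
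$$T(x)=\Big(\sqrt{1-\eta}\,\|x\|,\ \ 1+\sqrt{(1-p)\eta}\,\|x\|\Big).$$
Its Lipschitz constant is $\sqrt{1-p\eta}=\xi$, and $\sigma=1$. Start from $x^0=0$ and put $v_k=(1-p)\eta\|x^k\|^2$. Then
$$v_k-v_{k-1}=\eta\,(1+\sqrt{v_{k-1}})^2\,\big[(1-p)(1-\theta_k)-\phi(v_{k-1})\big],\qquad \phi(v)=\frac{v}{(1+\sqrt v)^2}.$$
The bracket lies in $[-1,1]$, so $|\sqrt{v_k}-\sqrt{v_{k-1}}|\le\sqrt\eta\,(1+\sqrt{v_{k-1}})$. Let $F$ be a primitive of $(1+\sqrt v)^{-2}$. Between $v_{k-1}$ and $v_k$, the ratio $F'(v)/F'(v_{k-1})$ differs from $1$ by at most $6\sqrt\eta$. Hence, on every sample path,
$$F(v_k)-F(v_{k-1})\ge\eta\big[(1-p)(1-\theta_k)-\phi(v_{k-1})-6\sqrt\eta\big].$$
The $v_k$ are uniformly bounded, and $\phi$ is increasing and concave since $\phi'(v)=(1+\sqrt v)^{-3}$. Let $V=\sup_k\mathbb Ev_k$. Averaging over $k$ and using Jensen's inequality gives $\phi(V)\ge(1-p)^2-6\sqrt\eta$. As $\phi\big((1-p)^2/p^2\big)=(1-p)^2$, we get $V\ge(1-p)^2/p^2-C_p\sqrt\eta$. Finally $\|\hat x^k\|^2=(1-\eta)\|x^{k-1}\|^2$, so
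$$B^2\ge\frac{(1-\eta)V}{(1-p)\eta}\ge\frac{1-p}p\kappa-C_p\sqrt\kappa.\qquad\square$$

Any dependence between the coin flips worsens the leading constant.

**Theorem 3.4 (Uniqueness).** *Let $(\theta_k)$ be a fixed stationary ergodic schedule with $\mathbb E\theta_k=p\in(0,1)$. If the $\theta_k$ are not independent, then*
$$\liminf_{\xi\to1}B^2/\kappa>(1-p)/p .$$

## 4 Conclusion

For general contractions, the timing of communication determines the order of magnitude of the neighborhood. Periodic averaging has the worst possible order, independent coin flips are optimal, and the best deterministic schedule lies polynomially far from both. We have not found the exact deterministic exponent, which is in $[0.51,0.75]$. The best schedule for smaller classes, such as gradient steps, also remains to be determined.

## References

Bou-Rabee, N. and Sanz-Serna, J. M. Randomized Hamiltonian Monte Carlo. *Ann. Appl. Probab.*, 27(4), 2017.

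Charles, Z. and Konečný, J. Convergence and accuracy trade-offs in federated learning and meta-learning. In *AISTATS*, 2021.

Gorbunov, E., Hanzely, F., and Richtárik, P. Local SGD: Unified theory and new efficient methods. In *AISTATS*, 2021.

Malinovsky, G., Kovalev, D., Gasanov, E., Condat, L., and Richtárik, P. From local SGD to local fixed-point methods for federated learning. In *ICML*, 2020.

Mangold, P., Durmus, A., Dieuleveut, A., Samsonov, S., and Moulines, E. Refined analysis of constant step size federated averaging and federated Richardson–Romberg extrapolation. In *AISTATS*, 2025.

McMahan, H. B., Moore, E., Ramage, D., Hampson, S., and Agüera y Arcas, B. Communication-efficient learning of deep networks from decentralized data. In *AISTATS*, 2017.

Mishchenko, K., Malinovsky, G., Stich, S., and Richtárik, P. ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally! In *ICML*, 2022.

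Ryu, E. K., Taylor, A. B., Bergeling, C., and Giselsson, P. Operator splitting performance estimation: Tight contraction factors and optimal parameter selection. *SIAM J. Optim.*, 30(3), 2020.

Wang, M. Faster to the wrong answer: The price of local updates in federated optimization. Preprint arXiv:2611.24057, 2026.

Zhang, S., Choudhury, S., Stich, S. U., and Loizou, N. Communication-efficient gradient descent-accent methods for distributed variational inequalities: Unified analysis and local updates. In *ICLR*, 2024.

# Supplementary material

## A Notations and Basic Facts

For matrices, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ the Frobenius norm, $\circ$ the entrywise product, and $\mathbf 1$ the all-ones matrix. The sign $\le$ is entrywise and $\preceq$ is the semidefinite order. Symbols introduced below are local to their section.

**Kirszbraun's theorem.** A $\xi$-Lipschitz map from a subset of a Euclidean space into that space has a $\xi$-Lipschitz extension to the whole space. Combining it with Gram matrices to build worst-case operators is standard in performance estimation (Ryu et al., 2020).

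**Schur products.** Entrywise products of positive semidefinite matrices are positive semidefinite. If $W\succeq0$ has unit diagonal, then $\|W\circ Y\|\le\|Y\|$ for every $Y$.

**Row sums.** The norm of a symmetric matrix is at most its largest absolute row sum.

## B Analysis of Algorithm 1: Proof of Theorem 2.1

Let $w\in\mathbb C$ satisfy $|w|\le\xi$ and $w^H\in\mathbb R$. Put $a=1-\xi^H$ and $b=1-w^H$, and let $\phi\in(0,\pi/2)$ satisfy $\tan^2\phi=a/b$. On $\mathbb R\times\mathbb C$, let $E$ be spanned by $e=(\cos\phi,\sin\phi)$, and set
$$r=(\sin\phi,-\cos\phi),\qquad T(u,v)=(\xi u,wv)+r .$$
Then $\sigma=1$ and $x^\dagger=ze$, where $z=\langle e,T^H(ze)\rangle$. Solving this equation,
$$z=\frac{\sin\phi\cos\phi}{a\cos^2\phi+b\sin^2\phi}\Big(\frac a{1-\xi}-\operatorname{Re}\frac b{1-w}\Big)=\frac1{2\sqrt{ab}}\Big(\frac a{1-\xi}-\operatorname{Re}\frac b{1-w}\Big). \tag{4}$$

(i) Let $w/\xi$ be an $H$-th root of unity with nonpositive real part. Then $a=b$ and $|1-w|\ge1$, so $z\ge\frac12(\frac1{1-\xi}-1)$.

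(ii) Take $\xi=1-\lambda/\kappa_0$. The operator $(T-(1-\lambda)\mathrm{Id})/\lambda$ has $\sigma_0=1/\lambda$. It is $\frac1\chi$-cocoercive when $w$ lies in the disc with diameter $[1-\lambda,\xi]$, that is, when $|\xi-w|^2\le\lambda\chi\operatorname{Re}(\xi-w)$.

If $\lambda H>\kappa_0$, take $w=1-\lambda$. Then $a\ge0.6$, and (4) gives $\lambda z\ge(0.6\kappa_0-1)/2\ge\kappa_0/6$.

Otherwise, let $\omega=2\pi/H$, $t=4\omega^2/\lambda\le\omega\le\frac14$, and $w=\xi(1-t)\exp(\mathrm i\omega)$. This choice is admissible because $|\xi-w|^2\le2\xi\omega^2=\xi\lambda t/2$ and $\operatorname{Re}(\xi-w)\ge\xi t$. We have
$$\frac a{1-\xi}\ge0.6H,\qquad |1-w|\ge\sin\omega\ge\frac4H,\qquad a\le\frac{\lambda H}{\kappa_0},\qquad b\le\min\Big\{1,\ a+\frac{16\pi^2}{\lambda H}\Big\}.$$
Therefore
$$\lambda z\ge\frac{0.35\,\lambda H}{2(\lambda H/\kappa_0+4\pi/\sqrt{\kappa_0})}\ge\tfrac1{80}\min\{\kappa_0,\lambda H\sqrt{\kappa_0}\}.\qquad\square$$

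## C Analysis of Algorithm 1: Proof of Theorem 2.4

Write $e(x)=\exp(2\pi\mathrm ix/q)$. We use a vector form of Weyl differencing.

**Lemma C.1.** *Let $q$ be an odd prime and $J$ an interval of at most $q$ integers. Suppose that $\|v_j\|\le R$ on $J$. Suppose also that, for every $m\geq 1$, the sequence $\langle v_j,v_{j+m}\rangle$, for $j,j+m\in J$, has total variation at most $W$. Then, for $n\not\equiv0\pmod q$,*
$$\Big\|\sum_{j\in J}e(nj^2)v_j\Big\|^2=O\big((R^2+W)\,q\log q\big).$$

*Proof.* The left side is at most $qR^2+2\sum_{m=1}^{q-1}\big|\sum_je(2nmj)\langle v_j,v_{j+m}\rangle\big|$. By summation by parts, the $m$-th modulus is at most $(R^2+W)/|\sin(2\pi nm/q)|$. As $2nm$ runs through the nonzero residues, these reciprocal sines sum to $O(q\log q)$. $\square$

Let $L=\lfloor pq/8\rfloor$ and $F_L(x)=\max\{0,1-\operatorname{dist}(x,q\mathbb Z)/L\}$. This function is a multiple of the autocorrelation of an interval. Hence $F_L(x)=\sum_{n\bmod q}f_ne(nx)$, with $f_n\ge0$, $\sum_nf_n=1$ and $f_0=L/q$. The same holds with $2L$ in place of $L$.

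**The budget.** We have $\theta_j\le2F_{2L}(j^2)$. By Lemma C.1 with $v_j=1$, an interval of length $m$ contains at most $pm/2+O\big((1+m/q)\sqrt{q\log q}\big)$ communications. This proves Assumption 2.3 for large $\kappa$.

**The radius.** Two runs with the same schedule approach each other at rate $\xi$. So we may assume $x^0=0$, and by scaling $\sigma=1$. Let $R=\sup_k\|x^k\|\le2q$. We may assume $R\ge1$. Fix $k$, and set
$$I=(\max\{0,k-q\},k],\qquad \delta^2=\frac1q\sum_{j\in I}\|d^j-r\|^2 .$$
Then $\sum_{j\in I}\|d^j\|\le q(1+\delta)$. Moreover,
$$\|x^j\|\le\|x^{j-1}\|+1,\qquad \|x^{j+m}-x^j\|\le\|x^{j+m-1}-x^{j-1}\|+\|d^j\|+\|d^{j+m}\| .$$
A sequence in $[0,2R]$ whose increases sum to $u$ has total variation at most $2R+2u$. By polarization, Lemma C.1 thus applies to $v_j=x^j$ on every interval $J\subset I$, with $R^2+W=O(Rq(1+\delta))$.

If $F_L(j^2)\ne0$, then $x^j\in E$. Hence $F_L(j^2)\langle r,x^j\rangle=0$ for all $j$, and
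$$\Big|\sum_{j\in J}\langle r,x^j\rangle\Big|=\frac qL\Big|\sum_{n\ne0}f_n\sum_{j\in J}e(nj^2)\langle r,x^j\rangle\Big|\le C_p\,q\sqrt{R(1+\delta)\log q}.$$
Now sum (3) over $j\in I$ with the increasing weights $\xi^{2(k-j)}$. Since $\frac1{16}\le\xi^{2q}\le\frac12$, summation by parts and Young's inequality give
$$\|x^k\|^2+\frac{q\delta^2}{16}\le\frac{R^2}2+C_p\,q\sqrt{R(1+\delta)\log q}\le\frac{R^2}2+\frac{q\delta^2}{16}+C_p'\,q(R\log q)^{2/3}.$$
Taking the supremum over $k$ yields $R^{4/3}\le2C_p'\,q(\log q)^{2/3}$, as required. $\square$

## D Analysis of Algorithm 1: Proof of Theorem 2.5

Let $2\le N\le\kappa/10$. Set $s_0=0$ and $s_k=1-\theta_k$ for $1\le k<N$. Matrices are indexed by $\mathbb Z/N\mathbb Z$, and
$$\Delta_{jk}=|s_j-s_k|,\qquad(\tau X)_{jk}=X_{j+1,k+1}.$$
We first show that a nearly shift-invariant Gram matrix gives a hard instance. We then construct such a matrix for every $s$.

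### D.1 Technical lemmas

**Lemma D.1.** *Let $y\in\{0,1\}^N$ satisfy $y\le s$, let $m=\sum_ky_k$, and let $n\ge1$ satisfy $m^2\ge100n\kappa$. Suppose that symmetric matrices $X,C$ and numbers $\eta_k\ge0$ satisfy*
$$X\succeq yy^\top,\qquad \max_kX_{kk}\le n,\qquad\|C\|_F\le n,\qquad\sum_k\eta_k\le n,$$
$$(X-\tau X)_{jk}\le\eta_j+\eta_k+C_{jk}\Delta_{jk}. \tag{5}$$
*Then $B\ge m/(40\sqrt n)$.*

*Proof.* Put $\sigma=10n/m$, so that $\sigma^2\le n/\kappa$. With $(e_j)$ the canonical basis of $\mathbb R^N$, let
$$u_k=\sqrt n\,e_k\ \text{ if }s_k=1,\qquad u_k=\frac1{\sqrt n}\sum_js_jC_{jk}e_j\ \text{ if }s_k=0,$$
and let $\delta_k=(1-s_k)\|u_k\|^2$. Then $\sum_k\delta_k\le n$. The Gram matrix $U$ of the $u_k$ has norm at most $2n$, and $U_{jk}=C_{jk}$ when $s_j\ne s_k$.

For $0\le k\le N-2$, put
$$b_k=4\delta_k+4\eta_k+2n/\kappa+2\sigma y_{k+1},\qquad a_k=b_k-\xi^2\delta_k+2\sigma y_{k+1}-\sigma^2\ge0 .$$
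Then $\sum b_k\le30n$ and $\sum a_k\le50n$. Define positive sequences by
$$\rho_{N-1}=3n,\quad\rho_{k+1}=\xi^2\rho_k-b_k,\qquad z_0^2=500n,\quad z_{k+1}^2=\xi^2z_k^2+a_k .$$
Since $\xi^{2N}\ge0.9$, we have $3n\le\rho_k\le40n$ and $0.9z_0^2\le z_k^2\le1.1z_0^2$. The matrix $X-yy^\top-U+\operatorname{diag}(\rho_k-X_{kk})$ is positive semidefinite, so it is the Gram matrix of some vectors $c_k$. Set
$$h^k=(z_k,c_k,y_k,u_k),\qquad x^k=(z_k,c_k,y_k,s_ku_k),\qquad r=(0,0,\sigma,0),$$
and let $E$ be the subspace of the first two blocks. Then $x^k=Ph^k$ if $s_k=0$, and $x^k=h^k$ otherwise.

We claim that the assignment $0\mapsto r$, $x^k\mapsto h^{k+1}$, for $0\le k\le N-2$, is $\xi$-Lipschitz. First,
$$\|h^{k+1}-r\|^2=z_{k+1}^2+\rho_{k+1}-2\sigma y_{k+1}+\sigma^2=\xi^2(z_k^2+\rho_k-\delta_k)=\xi^2\|x^k\|^2. \tag{6}$$
Next, let $j\ne k$, and let a tilde denote deletion of the first coordinate. We have
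$$\|\tilde h^{j+1}-\tilde h^{k+1}\|^2=\rho_{j+1}+\rho_{k+1}-2X_{j+1,k+1},$$
$$\|\tilde x^j-\tilde x^k\|^2\ge\rho_j+\rho_k-2\delta_j-2\delta_k-2X_{jk}+2C_{jk}\Delta_{jk}.$$
By (5) and $|X_{j+1,k+1}|\le n$,
$$\xi^2\|\tilde x^j-\tilde x^k\|^2-\|\tilde h^{j+1}-\tilde h^{k+1}\|^2\ge\sum_{l\in\{j,k\}}(b_l-2\delta_l-2\eta_l-n/\kappa)\ge\frac{a_j+a_k}2 .$$
For the first coordinate, $0\le z_{k+1}-\xi z_k\le a_k/(1.8z_0)$, and any two of the $z_k$ differ by at most $0.11z_0$. Thus
$$(z_{j+1}-z_{k+1})^2-\xi^2(z_j-z_k)^2\le\frac{a_j+a_k}2 .$$
This proves the claim. By Kirszbraun's theorem, $(x^k)_{k<N}$ is a run of (2).

By (6), $\|x^{k+1}\|^2=\xi^2\|x^k\|^2+2\sigma y_{k+1}-\sigma^2-\delta_{k+1}$. Also $\|x^k-Px^k\|^2\le2n$. Hence
$$\|Px^{N-1}\|^2-\xi^{2(N-1)}\|x^0\|^2\ge18n-0.1n-n-2n\ge14n .$$
As $\|x^0\|^2\le540n$, inequality (1) gives $B\sigma\ge(\sqrt{554}-\sqrt{540})\sqrt n\ge\sqrt n/4$. $\square$

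The next lemma splits $s$ into frequency bands, as in the proof of the Weyl–von Neumann theorem.

**Lemma D.2.** *For every integer $1\le b\le N$, there is a real symmetric $K\succeq ss^\top$ such that, with $\Gamma=K-\tau K$,*
$$|K_{jk}|\le2N/b,\qquad|\Gamma_{jk}|\le8\pi,\qquad\|\Gamma\|\le8\pi b .$$

*Proof.* Write $e(x)=\exp(2\pi\mathrm ix/N)$ and $s_j=\sum_\omega\hat s(\omega)e(\omega j)$. Let
$$\beta_\omega=\frac1N+\frac1b\sum_{l=0}^{b-1}|\hat s(\omega+l)|^2,\qquad\text{so that}\quad\sum_\omega\beta_\omega\le2 .$$
For $a\in\mathbb C^b$ with $\max_l|a_l|\le\alpha$, define
$$V^a_{j\omega}=\frac1{b\sqrt{\beta_\omega}}\sum_{l=0}^{b-1}a_l\,\hat s(\omega+l)\,e((\omega+l)j).$$
Up to a phase, the sum is the $\omega$-th Fourier coefficient of $t\mapsto s_t\sum_la_le(l(j-t))$, whose mean square is at most $b\alpha^2$. Since $\beta_\omega\ge1/N$, each row of $V^a$ has squared norm at most $\alpha^2N/b$. By Parseval's identity and the Cauchy–Schwarz inequality,
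$$\|V^av\|^2\le N\alpha^2\sum_\omega|\hat s(\omega)|^2\,\frac1b\sum_l\frac{|v_{\omega-l}|^2}{\beta_{\omega-l}}\le N\alpha^2\|v\|^2 .$$

Let $V$ correspond to $a_l=1$ and $V'$ to $a_l=e(l)$. Then $s=V\sqrt\beta$, so $ss^\top\preceq2VV^*$. Since $V_{j+1,\omega}=e(\omega)V'_{j\omega}$,
$$VV^*-\tau(VV^*)=(V-V')V^*+V'(V-V')^* .$$
The two bounds above apply to $V$ and $V'$ with $\alpha=1$, and to $V-V'$ with $\alpha=2\pi b/N$. So $K=2\operatorname{Re}(VV^*)$ has the required properties. $\square$

### D.2 Proof of Theorem 2.5

Let $A=\lfloor(\kappa/10)^{1/50}\rfloor$, which is large, and set
$$N=A^{50},\qquad G=A^{49},\qquad g=A^{45},\qquad\gamma=A^{-38},\qquad Q_t=t^2/A^{51}.$$
In each of two cases, we meet the conditions of Lemma D.1 with $m^2/n\ge c_pA^{51}$. This exceeds $100\kappa$ for large $\kappa$. It gives $B\ge c_p'A^{25.5}$, which is the theorem.

**Case 1: a long stretch is nearly periodic.** Suppose that for some $t\in\{g,G\}$, some cyclic interval $I$ of length $t$ and some $1\le q\le Q_t$,
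$$\sum_{k\in I}|s_k-s_{k+q}|\le Q_t .$$
Let $y$ equal $s$ on $I$ and $0$ elsewhere. Take
$$X=\sum_{u=0}^{q-1}\tau^u(yy^\top),\qquad C=0,\qquad\eta_k=|y_k-y_{k+q}|,\qquad n=3Q_t .$$
Then $(X-\tau X)_{jk}=y_jy_k-y_{j+q}y_{k+q}\le\eta_j+\eta_k$. Also $X_{kk}\le q$ and $\sum_k\eta_k\le Q_t+2q\le n$. The set $I$ contains an interval of at least $t/3\ge\kappa^{2/3}$ actual iterations, so $m\ge(1-p)t/3$. Hence $m^2/n\ge c_pA^{51}$.

**Case 2: there is no such stretch.** We correct the matrix of Lemma D.2 so that its defect moves to the pairs with $\Delta_{jk}=1$, where (5) tolerates it. The matrix
$$D=\mathbf 1-\gamma\Delta=(1-\gamma)\mathbf 1+\gamma\big(ss^\top+(1-s)(1-s)^\top\big)$$
is positive semidefinite, with unit diagonal and entries in $[0,1]$. So are $W_0=\mathbf 1$ and $W_t=\tau^{-1}D\circ\dots\circ\tau^{-t}D$. The entries of $W_t$ are nonincreasing in $t$, and
$$\tau W_{t+1}=D\circ W_t,\qquad W_{g+t}=W_g\circ\tau^{-g}W_t. \tag{7}$$

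Fix $j$ and $t\in\{g,G\}$. The indices $k$ with $\sum_{u=1}^t\Delta_{j-u,k-u}\le Q_t/2$ are more than $Q_t$ apart, since otherwise the triangle inequality would put us in Case 1. So there are at most $N/Q_t$ of them. For every other $k$, we have $(W_t)_{jk}\le\exp(-\gamma Q_t/2)\le\exp(-A/2)\le1/N$. Therefore,
$$\text{the row sums of }W_g\text{ are at most }2A^{11},\text{ and those of }W_G\text{ at most }2A^3. \tag{8}$$

Take $K$ and $\Gamma$ from Lemma D.2 with $b=A^4$. Define
$$\Theta=\frac1G\sum_{t=G}^{2G-1}W_t,\qquad\Psi=\frac1G\sum_{t=G}^{2G-1}\ \sum_{u=g}^{g+t-1}W_u,\qquad\Gamma'=\Gamma\circ(\mathbf 1-\tau\Theta),$$
$$Z=\sum_{t=0}^{g-1}W_t\circ\tau^{-t-1}\Gamma',\qquad Y=-K\circ\Theta+Z+8\pi\Psi .$$
For a matrix $S$, write $\partial S=\tau S-D\circ S$. By (7), the sums telescope:
$$\partial\Theta=\tfrac1G\,\tau(W_G-W_{2G}),\qquad\partial Z=\Gamma'-\tau W_g\circ\tau^{-g}\Gamma',\qquad\partial\Psi=\tau W_g\circ\tau^{-g}(\mathbf 1-\tau\Theta).$$
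Also $\partial(K\circ\Theta)=K\circ\partial\Theta-\Gamma\circ\tau\Theta$. Adding these identities,
$$\partial Y=\Gamma-K\circ\partial\Theta+\tau W_g\circ\tau^{-g}\big[(8\pi\mathbf 1-\Gamma)\circ(\mathbf 1-\tau\Theta)\big]\ \ge\ \Gamma-2A^{-3}\mathbf 1,$$
because the last term is nonnegative, $|K_{jk}|\le2A^{46}$ and $0\le(\partial\Theta)_{jk}\le1/G$.

Let $\nu=\|K\circ\Theta\|+\|Z\|$ and $X=K+Y+\nu\,\mathrm{Id}$. Since $\Psi\succeq0$, we have $X\succeq K\succeq ss^\top$. Moreover,
$$X-\tau X=\Gamma-\partial Y+\gamma\,\Delta\circ Y\le2A^{-3}\mathbf 1+\gamma\,\Delta\circ Y .$$
This is (5), with $\eta_k=A^{-3}$ and $C=\gamma Y$.

It remains to bound the sizes. By (8), $\|K\circ\Theta\|\le4A^{49}$ and $\|\Psi\|\le4A^{60}$. By the Schur product bound, $\|Z\|\le2g\|\Gamma\|\le16\pi A^{49}$. The diagonal entries of $\Psi$ are at most $2G$. Hence
$$\max_kX_{kk}=O(A^{49}),\qquad\sum_k\eta_k=A^{47},\qquad\|C\|_F\le\gamma\sqrt N\|Y\|=O(A^{47}).$$
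We can thus take $y=s$ and $n=O(A^{49})$. Since $m\ge(1-p)(N-1)$, we get $m^2/n\ge c_pA^{51}$. $\square$

## E Analysis of Random Schedules: Proof of Theorem 3.4

We build an operator that remembers the last coin flips and uses them to predict the next one.

Since the $\theta_k$ are not independent, there are $m\ge1$ and $\psi:\{0,1\}^m\to\mathbb R$ such that, for $k>m$,
$$\mathbb E\big[(1-\theta_k/p)\,\psi(\theta_{k-1},\dots,\theta_{k-m})\big]>0 .$$
Let $y=1/p+\delta\psi$ and $y_k=y(\theta_{k-1},\dots,\theta_{k-m})$. The quantity $g=\mathbb E[2y_k-1-\theta_ky_k^2]$ equals $(1-p)/p$ at $\delta=0$, and has a positive derivative there.

For a word $a=(a_0,\dots,a_m)\in\{0,1\}^{m+1}$, define two vectors of $\mathbb R^{m+1}$:
$$w(a)=\big((4^{-i}a_i)_{i=1}^m,\ (1-a_0)\,y(a_1,\dots,a_m)\big),\qquad w'(a)=\big((4^{-i}a_{i-1})_{i=1}^m,\ y(a_0,\dots,a_{m-1})\big).$$
At $\delta=0$, the map $w$ is injective and $\|w'(a)-w'(b)\|\le\frac14\|w(a)-w(b)\|$. Fix $\delta>0$ so small that $w$ is still injective, this inequality holds with $\frac12$, and $g>(1-p)/p$. Fix $0<\varepsilon<g-(1-p)/p$.

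In $\mathbb R\times\mathbb R^{m+1}$, let $r$ be the last basis vector and $E=r^\perp$. Put
$$\alpha(a)=\|w(a)\|^2-\|w'(a)-r\|^2-\varepsilon,\qquad R^2=\kappa(g-\varepsilon).$$
Define $T(0)=r$ and, for $|z-R|\le\beta R$,
$$T(z,w(a))=\Big(\xi z+\frac{\alpha(a)}{2R},\ w'(a)\Big).$$
For a small fixed $\beta>0$ and large $\kappa$, this map is $\xi$-Lipschitz. Indeed, $\|T(x)-T(x')\|^2-\xi^2\|x-x'\|^2$ is:

- zero, for two points with the same word;
- at most $-\frac34\|w(a)-w(b)\|^2+O(\beta+1/\kappa)$, for different words $a,b$;
- equal to $-\varepsilon+O(\beta+1/\kappa)$, when exactly one point is the origin.

Extend $T$ by Kirszbraun's theorem.

Set $\theta_j=1$ for $j\le0$ and $a^k=(\theta_k,\dots,\theta_{k-m})$, and start from $x^0=(R,w(a^0))\in E$. Until $z_k$ leaves $[R-\beta R,R+\beta R]$, the iterates are $x^k=(z_k,w(a^k))$, with
$$z_k-R=\xi(z_{k-1}-R)+\frac{\alpha(a^{k-1})-\bar\alpha}{2R},\qquad\bar\alpha=\frac{2(g-\varepsilon)}{1+\xi}.$$
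By stationarity, $\mathbb E\alpha(a^k)=\mathbb E[(1-\theta_k)y_k^2-(y_k-1)^2]-\varepsilon=g-\varepsilon$ for $k>m$. Also $\bar\alpha\to g-\varepsilon$ as $\xi\to1$.

Fix $L>0$. By Birkhoff's ergodic theorem, almost surely, the partial sums of $\alpha(a^k)-\bar\alpha$ up to time $L\kappa$ are uniformly $o(\kappa)$. Summation by parts gives $\max_{k\le L\kappa}|z_k-R|=o(R)$ almost surely. In particular, for large $\kappa$, the interval is not left before time $L\kappa$. Applying (1) at $k=\lfloor L\kappa\rfloor$, with Fatou's lemma, we get $\liminf_{\xi\to1}B/R\ge1-\exp(-L/2)$. Letting $L\to\infty$ gives
$$\liminf_{\xi\to1}B^2/\kappa\ge g-\varepsilon>(1-p)/p.\qquad\square$$
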